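# When Trees Should Disagree: A Sharp Subsampling Threshold for Expected Profit Loss Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected profit loss (EPL) sampling chooses whom to enroll in a targeting experiment by reading the trees of a causal forest as posterior draws. Subsampled trees are generally not such draws. On a fixed segmentation, trees that estimate their leaves from a fraction $f$ of the data have about $1/f-1$ times the posterior variance. We ask whether this discrepancy matters, and find that the efficiency of the method depends on it.

We compute the exact exponent at which lost profit vanishes, for every $f$. With a small pilot, an unlimited customer base, and effects spread evenly around the cost threshold, exact posterior draws give the same exponent as uniform sampling. Trees with $f<1/3$ double that exponent, which is the best any design can do. EPL sampling is rate-optimal for all margin exponents between zero and two if and only if $f\le 1/4$. For $f<1/4$ we also prove a finite-sample comparison with the best adaptive design, valid for every configuration of effects.

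An honest forest grown on half-samples has $f=1/4$. In our model, a firm that corrects the calibration of such a forest, or switches off honesty, gives up the optimal rate.

**Key words:** Policy learning, adaptive experimentation, causal forests, subsampling, thresholding bandits

## 1. Introduction

Firms that run an experiment to decide whom to target can also decide whom to enroll. Chen, Ascarza, and Netzer (2025) propose enrolling, batch by batch, the customers with the highest *expected profit loss (EPL)*. To score a customer, they fit a causal forest, find the trees that disagree with the forest's targeting decision, and average the profit those trees say would be lost. They report substantial gains in simulations and on data from two campaigns.

Their rationale for this score is that bootstrapped trees approximate a posterior. Causal forests, however, are usually not bootstrapped. An honest tree receives a subsample, uses part of it to place splits, and estimates its leaves from the rest (Wager and Athey 2018). Under the defaults of the `grf` package, each of these two steps halves the data (Tibshirani et al. 2024). A mean computed from a random quarter of a sample varies around the full-sample mean with three times the bootstrap variance. The trees therefore disagree considerably more than posterior draws would.

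In this paper, we ask how much the trees *should* disagree. We study the score and the sequential design of Chen et al. when all trees share a fixed segmentation, which isolates the effect of subsampling. One might expect the exact posterior to be the ideal input. It turns out to be inefficient, and the factor of three is the smallest inflation that removes the inefficiency across the populations we consider.

We contribute three results. First, we give the exact regret exponent of EPL sampling as a function of the dispersion of the trees, the size of the pilot, and the concentration of customers near the cost threshold. Second, we prove a finite-sample guarantee for forests whose leaves use less than a quarter of the data, allowing for a hard budget and finitely many trees. Third, we show that a limited customer base conceals the weakness of posterior draws, so that access to more customers can make the same experiment worse.

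## 2. Problem Formulation

Equal expected losses need not be equally cheap to remove. Suppose that one observation measures the net effect of a coupon with a standard deviation of \$10. Segment A has 100 observations and an estimated net effect of \$1.94. Segment B has 10,000 observations and an estimate of \$0.09. Under normal noise and a flat prior, both have an EPL of one cent per customer.

Another 900 observations would remove about 70% of the expected loss in A and less than 0.1% of it in B. The posterior score ignores this difference. If the posterior variance is tripled, the scores become 11 cents for A and 3 cents for B, and the firm samples A.

### 2.1. Formal Setup

**Population.** There are $K$ segments of equal size, each with $m\le\infty$ customers available for the experiment. Let $\theta_k$ be the treatment effect in segment $k$ net of cost, and call $\Delta_k=|\theta_k|$ its *gap*. An enrolled customer is randomized to treatment or control and yields a signal with mean $\theta_k$, such as the transformed outcome $2(2W-1)Y-c$.

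**Assumption 1.** *Signals are independent, and identically distributed within each segment. After rescaling, they lie in $[-1,1]$, satisfy $\Delta_k\le 1/2$, and have variance at least a fixed $\sigma^2\in(0,3/4]$.*

The signal distributions are otherwise arbitrary and unknown to the firm.

**Objective.** The firm minimizes *regret*, the profit per future customer lost relative to perfect targeting:

$$R=\frac1K\sum_{k=1}^K\Delta_k\,\mathbb P(\text{segment }k\text{ is mistargeted}).$$

**Score.** Consider a segment with $t$ signals, sample mean $\hat\theta_t$, and sample variance $s_t^2$ (with divisor $t$). An *ensemble* generates $J$ tree predictions $\tilde\theta^1,\dots,\tilde\theta^J$, which are i.i.d. given these signals. When the forest prediction is their average, Algorithm 1 of Chen et al. (2025) returns

$$\hat\ell_t=\min\Big\{\frac1J\sum_{j}(\tilde\theta^j)^+,\ \frac1J\sum_{j}(\tilde\theta^j)^-\Big\},\tag{1}$$

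where $x^\pm=\max\{\pm x,0\}$. Indeed, the two terms differ by the forest prediction, so the smaller one collects the dissenting trees. For $J=\infty$, the averages are conditional expectations. A segment's trees are redrawn only when it receives new data.

**Design.** *EPL sampling* begins with a pilot of $p$ customers per segment. It then enrolls $N\le K(m-p)$ further customers in batches of size $b$. Each batch comes from the highest-scoring segment that still has customers, with ties broken arbitrarily. We assume that $b$ divides $N$, and also $m-p$ when $m$ is finite. At the end, the firm treats the segments with positive sample means.

We write $R_{\rm cen}$ for the regret of the same decision rule after a census of all $Km$ customers, with $R_{\rm cen}=0$ if $m=\infty$.

## 3. Related Literature

Our question draws on three lines of work.

**Experimental design for targeting.** Hu et al. (2024) choose segment sample sizes by minimax regret. Chen et al. (2025) choose customers sequentially. Their theoretical guarantee concerns the true EPL, which depends on the unknown effects, and compares total profits up to a factor $1-1/e$. It does not cover the tree-based score or distinguish among rates of regret.

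**Sequential testing and thresholding bandits.** The constant three has precedents in rules built for this loss. In Chernoff's (1965) optimal test for the sign of a normal mean, the squared standardized boundary behaves like $3\log(1/t)$ at early times. The closest earlier work is Ouhamma et al. (2021), whose index for gap-weighted errors has the same leading form. Their index uses a known noise scale, and their large-budget bound carries a prefactor of order $\sqrt N$. Tao et al. (2019) prove optimality up to constants in regret and budget when all errors cost the same. We borrow that form of guarantee, together with two of their proof devices: a random cutoff on the index and a confidence level that varies over time.

These papers construct particular good rules. We determine which members of a family of resampling rules are efficient, and exactly how much the others lose in the exponent. To our knowledge, the threshold and the exponents are new, as is a constant-factor guarantee for a tree-based score.

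**Ensembles and exploration.** Sampling where bagged predictors disagree goes back to Abe and Mamitsuka (1998). The correspondence between half-sampling and the bootstrap is also well known (Buja and Stuetzle 2006). In bandits with cumulative rewards, extra dispersion is used to secure exploration (Agrawal and Goyal 2013; Kveton et al. 2019). Tifrea et al. (2023) show that margin-based sampling can lose to uniform sampling in high dimensions. Recent studies of honesty (Hou and Fernández-Loría 2025) and bag size (Barnhard et al. 2026) concern learning from a given dataset. Here, these choices matter because they determine which data are collected.

## 4. Methodology

We first summarize an ensemble by one number. We then derive regret as a function of that number and discuss the consequences for implementation.

### 4.1. The Dispersion of an Ensemble

Let $\mathbb P^*$ denote the law of one tree's prediction $\tilde\theta$ given the signals.

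**Definition 1.** An ensemble has *dispersion* $v>0$ if it meets two conditions.

(a) For some constant $A$ and all $t$, all data, and all $y\ge0$, we have $\mathbb P^*(|\tilde\theta-\hat\theta_t|\ge y)\le Ae^{-ty^2/A}$.

(b) For each $\varepsilon\in(0,1/2)$ there are $\delta,C>0$ such that, whenever $t\ge C$, $s_t\ge\sigma/4$, and $0\le y\le\delta$, both signs satisfy

$$C^{-1}e^{-(1+\varepsilon)ty^2/(2vs_t^2)}\le\mathbb P^*\big(\pm(\tilde\theta-\hat\theta_t)\ge y\big)\le Ce^{-(1-\varepsilon)ty^2/(2vs_t^2)}.\tag{2}$$

We call an ensemble with $v=1$ *calibrated*.

**Lemma 1 (Dispersion of Standard Ensembles).**

1. *The mean of $\lceil ft\rceil$ signals drawn without replacement, with $0<f<1$, has dispersion $1/f-1$.*
2. *The bootstrap mean has dispersion $1$.*
3. *A draw from $\mathcal N(\hat\theta_t,vs_t^2/t)$ has dispersion $v$.*
4. *For signals in $\{-1,1\}$, a draw from the exact posterior under a uniform prior on $[-1,1]$ has dispersion $1$.*

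*Proof.* See Web Appendix A. □

For the fourth ensemble, all statements below refer to populations with binary signals.

### 4.2. Exact Regret Rates

Difficulty depends on how many customers lie near the cost threshold. Following Mammen and Tsybakov (1999), let $\mathcal M_\beta$ contain the populations in which, for every $u>0$, the share of segments with $\Delta_k\le u$ is at most $(2u)^\beta$. Evenly spread effects correspond to the *margin exponent* $\beta=1$. A larger $\beta$ means that borderline customers are scarcer.

**Assumption 2.** *Fix $\beta\in(0,2)$ and $J=\infty$. The budget per segment $n=N/K$ tends to infinity, with $K/n^{\beta/(2-\beta)}\to\infty$ and $b=o(n)$. The pilot satisfies $p\le n$, $p/\log n\to\infty$, and $\log p/\log n\to\alpha\in[0,1]$.*

The condition on $K$ allows some segments to remain too close to the threshold to resolve.

**Proposition 1 (Regret Exponent of EPL Sampling).** *Suppose Assumptions 1 and 2 hold, $m=\infty$, and the ensemble has dispersion $v$. The worst-case regret of EPL sampling over $\mathcal M_\beta$ is $n^{-\gamma+o(1)}$, where*

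$$\gamma=\underbrace{\frac{1+\beta}{2-\beta}}_{\text{optimal exponent}}-\underbrace{(1+\beta-v)^+\Big(\frac1{2-\beta}-\frac\alpha2\Big)}_{\text{loss from insufficient dispersion}}.\tag{3}$$

*If $v>1+\beta$, it is $O(n^{-(1+\beta)/(2-\beta)})$. No adaptive design with the same total budget has worst-case regret of smaller order than $n^{-(1+\beta)/(2-\beta)}$. Uniform sampling has worst-case regret of order $n^{-(1+\beta)/2}$.*

*Proof.* See Web Appendix C. □

The loss does not rely on unusual noise. When $v<1+\beta$, the exponent (3) is attained by every population with gaps $\Delta_k=\frac12(k/K)^{1/\beta}$, whatever its signs and signal distributions. Since the last factor in (3) is always positive, we obtain a sharp threshold.

**Corollary 1 (The One-Quarter Threshold).** *In the setting of Proposition 1, EPL sampling attains the optimal rate for every $\beta\in(0,2)$ if and only if $v\ge3$. For subsampled trees, this condition is $f\le1/4$.*

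**Table 1: Regret Exponents with a Small Pilot ($\alpha=0$)**

| Design | $\beta=1/2$ | $\beta=1$ | $\beta=3/2$ |
|---|---|---|---|
| Uniform sampling | 3/4 | 1 | 5/4 |
| EPL with posterior draws, bootstrap, or $f=1/2$ | 2/3 | 1 | 2 |
| EPL with $f=1/3$ | 1 | 2 | 4 |
| EPL with $f\le1/4$ | 1 | 2 | 5 |
| Best adaptive design | 1 | 2 | 5 |

*Note: An entry $\gamma$ means regret $n^{-\gamma+o(1)}$, so larger entries are better.*

With a small pilot, calibrated EPL sampling has a worse exponent than uniform sampling for every $\beta<1$. It has a better one only for $\beta>1$, and it is never optimal.

The following heuristic explains the number three. The design samples each segment until its score falls below a common cutoff $\lambda$. At a $t$-statistic $Z$, the score is roughly $t^{-1/2}e^{-Z^2/(2v)}$, while the chance of a mistake is roughly $e^{-Z^2/2}$. A segment with gap $\Delta>\lambda$ is dropped after roughly $\Delta^{-2}$ observations, so it is mistargeted with probability about $(\lambda/\Delta)^v$. Its remaining loss per observation spent is then

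$$\Delta\cdot(\lambda/\Delta)^v\cdot\Delta^{2}=\lambda^v\Delta^{3-v}.$$

When $v<3$, this ratio grows with the gap, and the firm leaves losses in the segments where they are cheapest to remove. One power of $\Delta$ comes from the profit at stake and two come from the cost of learning.

### 4.3. A Finite-Sample Guarantee

Above the threshold, no margin condition is needed. Given gaps $\Delta=(\Delta_1,\dots,\Delta_K)$, let $R^*(N;\Delta)$ be the smallest worst-case regret attainable with at most $N$ observations, over populations that satisfy Assumption 1 and have every gap at least as large as the corresponding $\Delta_k$. The benchmark design is fully adaptive, knows $\Delta$, and has an unlimited customer base.

**Proposition 2 (Near-Optimality Above the Threshold).** *Suppose Assumption 1 holds and the ensemble has dispersion $v>3$, as subsampled trees do when $f<1/4$. There is a constant $C$, depending only on $\sigma$ and the ensemble, such that for all $K,p,b,m,J$ and all $N\ge CKb$,*

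$$R\le C\,R^*(N/C;\Delta)+R_{\rm cen}+C\big(e^{-p/C}+J^{-3}\big).\tag{4}$$

*No such constant exists for an ensemble with $v<3$.*

*Proof.* See Web Appendix D. □

The last three terms reflect the finite customer base, the pilot, and the number of trees. The last two are of order $\varepsilon$ once $p$ is a suitable multiple of $\log(1/\varepsilon)$ and $J\ge\varepsilon^{-1/3}$.

### 4.4. Implementation Considerations

**Leaf fraction.** The relevant $f$ is the share of the data used for leaf estimates. The `grf` defaults correspond to $f=1/4$, which Corollary 1 covers. A 45% subsample split in half, as in the EconML defaults, corresponds to $f=0.225$, which Proposition 2 also covers. Half-sampling without honesty gives $v=1$. A firm that uses posterior draws can double their deviations from the sample mean to obtain $v=4$.

**Pilot and batches.** By (3), a larger pilot narrows the shortfall of a calibrated score but cannot eliminate it. With $\beta=v=1$, spending half of the total budget on the pilot gives exponent $3/2$, against an optimum of $2$. Within the range $b=o(n)$, adding batches leaves the exponent unchanged.

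**Size of the customer base.** A calibrated score keeps returning to segments that are nearly impossible to classify. A limited base ends this behavior, because those segments run out of customers.

**Proposition 3 (A Limited Base Conceals the Loss).** *Suppose Assumptions 1 and 2 hold and $n+p\le m\le n^{2/(2-\beta)-\varepsilon}$ for a fixed $\varepsilon>0$. For every dispersion $v>0$ and every $D>0$, uniformly over $\mathcal M_\beta$,*

$$R\le R_{\rm cen}+O(n^{-D}),\qquad R_{\rm cen}=O(m^{-(1+\beta)/2}).$$

*Proof.* See Web Appendix E. □

Take $\beta=v=1$ and a small pilot. With about $n^{2-\varepsilon}$ customers per segment, regret is $O(n^{-2+\varepsilon})$. With the same budget and an unlimited base, it is $n^{-1+o(1)}$. Good performance on a limited dataset therefore need not carry over to a larger customer base.

## 5. Conclusion

On a fixed segmentation, EPL sampling is rate-optimal when its trees overstate uncertainty sufficiently. Threefold variance is necessary and sufficient across margin exponents in $(0,2)$, and honest half-sampling supplies exactly that amount.

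**Managerial Implications.** Calibration is the wrong goal for an ensemble that selects customers by EPL. Firms should keep the leaf fraction of the scoring forest at or below one quarter, or widen their posterior draws accordingly.

**Limitations and Future Directions.** First, we assume a common, fixed partition into equal segments. There is reason to expect excess dispersion more generally. Suppose a tree averages independent signals of variances $\varsigma_i^2$ with outcome-independent weights $w_i$, each nonzero with probability at most $f$. Cauchy–Schwarz gives $\operatorname{Var}(w_i)\ge(1/f-1)(\mathbb Ew_i)^2$. The expected variance across trees is at least $\sum_i\operatorname{Var}(w_i)\varsigma_i^2$, hence at least $1/f-1$ times the variance of the infinite forest. We do not prove regret bounds for such forests or for learned splits.

Second, our results are theoretical and our constants are unspecified. They do not identify the best $f$ at a particular budget.

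Finally, Corollary 1 includes $v=3$, but we leave open whether the stronger inequality (4) holds at that boundary.

# Web Appendix

Throughout, $C$ denotes a constant that may change between occurrences. It depends only on $\sigma$, the ensemble, and fixed auxiliary parameters such as $\beta$, $q$, and $\varepsilon$.

We generate in advance an infinite signal sequence for each segment and a score for every count $t$. These arrays are independent across segments. We omit the segment index when possible, and write $S_t=t\hat\theta_t$ and $Z_t^2=t\hat\theta_t^2/s_t^2$.

## A. Proof of Lemma 1

We use Theorem 1.1 of Hu, Robinson, and Wang (2007). Let $S$ be the sum of $r<t$ values drawn without replacement from $t$ numbers with mean $\mu$ and variance $s^2>0$. Let $B$ be the largest absolute deviation from $\mu$ divided by $s$, and let $\omega^2=r(1-r/t)$. There is an absolute constant $A_0$ such that

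$$\left|\log\frac{\mathbb P(S-r\mu\ge xs\omega)}{1-\Phi(x)}\right|\le\frac{A_0B(1+x)^3}{\omega}\qquad\text{for }0\le x\le\frac{\omega}{A_0B}.\tag{W-1}$$

Here we have bounded their standardized third absolute moment by $B$.

**Subsampling.** Condition (a) is Hoeffding's (1963) inequality for sampling without replacement. For (b), take $r=\lceil ft\rceil$. A deviation $y$ corresponds to

$$x^2=\frac{ty^2}{(t/r-1)s_t^2},\qquad\text{where } t/r-1\to1/f-1.$$

For large $t$ we have $B\le8/\sigma$ and $\omega\ge\sqrt t/C$. If $y\le\delta$ with $\delta$ small, (W-1) applies, and its right side is at most $C+C\delta x^2$ with $C$ independent of $\delta$. Also $C^{-1}e^{-(1+\varepsilon/4)x^2/2}\le1-\Phi(x)\le e^{-x^2/2}$. Taking $\delta$ small and $t$ large gives (2). The other tail follows by changing signs.

**Bootstrap.** Letting the population size grow in (W-1) gives the classical Cramér-type bound for i.i.d. sums, with $\omega^2$ equal to the sample size. The preceding calculation then yields the following fact.

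> **(MD)** The centered mean of $t$ i.i.d. variables in $[-1,1]$ with standard deviation $\varsigma\ge\sigma/4$ satisfies (2), with $v=1$ and $\varsigma$ in place of $s_t$.

Applying (MD) and Hoeffding's inequality to the empirical distribution proves both conditions.

**Normal draws.** Both conditions are normal tail bounds, since $s_t\le1$.

**Exact posterior.** The posterior density $g$ has mode $\hat\theta_t$, and

$$-(\log g)''(\vartheta)=t\left[\frac{1+\hat\theta_t}{2(1+\vartheta)^2}+\frac{1-\hat\theta_t}{2(1-\vartheta)^2}\right]\ge\frac t4.$$

Moving a further distance $y$ away from the mode multiplies $g$ by at most $e^{-ty^2/8}$, which gives (a).

At the mode, the curvature equals $t/s_t^2$. If $s_t\ge\sigma/4$, it stays within a factor $1\pm\varepsilon/3$ of this value on a neighborhood of fixed radius $\delta'$. In particular, $g(\hat\theta_t)$ has order $\sqrt t$. Integrating over deviations in $[y,y+t^{-1/2}]$ gives the lower bound in (2). Integrating over $[y,\delta']$ and using (a) beyond $\delta'$ gives the upper bound for sufficiently small $\delta$. □

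## B. Auxiliary Results

Fix an ensemble of dispersion $v$ and a number $q\in(0,v)$.

### Scores and mistakes

Define $\rho_t=\min_\pm\mathbb P^*(\pm\tilde\theta\ge t^{-1/2})$.

**Lemma W-1.** *For each $\varepsilon\in(0,1/2)$ there are $\delta,C>0$ such that, if $t\ge C$, $s_t\ge\sigma/4$, and $|\hat\theta_t|\le\delta$, then*

$$\rho_t\ge C^{-1}e^{-(1+\varepsilon)Z_t^2/(2v)}\qquad\text{and, for }J=\infty,\qquad\hat\ell_t\le Ct^{-1/2}e^{-(1-\varepsilon)Z_t^2/(2v)}.$$

*Proof.* Apply (2) with $\varepsilon/3$, and call its range $\delta'$. For the first bound, take $y=|\hat\theta_t|+t^{-1/2}$ and note that $ty^2\le(1+\varepsilon/3)t\hat\theta_t^2+C$.

For the second bound, suppose $\hat\theta_t\ge0$; the other case is symmetric. Then

$$\hat\ell_t\le\int_{\hat\theta_t}^\infty\mathbb P^*(\hat\theta_t-\tilde\theta\ge y)\,dy.$$

By (2), the integral up to $\delta'$ obeys the claimed bound. By condition (a), the rest is at most $Ct^{-1/2}e^{-t\delta'^2/A}$. This also obeys the bound when $\delta$ is small, because $Z_t^2\le16t\delta^2/\sigma^2$. □

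Let $T(\lambda)$ be the first $t\ge p$ with $\hat\ell_t\le\lambda$.

**Lemma W-2.** *Suppose the signals have a law $Q$ on $[-1,1]$ with mean zero and variance $\varsigma^2\ge\sigma^2/4$. For all $\lambda,t>0$,*

$$Q(T(\lambda)\le t)\le C\big[(\lambda\sqrt t)^q+\sqrt t\,J^{-q}+e^{-p/C}\big].$$

*Proof.* We may assume that $p$ is large, $t\ge p$, and $\lambda\sqrt t\le1$. Choose $\varepsilon$ such that $q'=v(1-\varepsilon)/(1+\varepsilon)^3>q$. Take $\delta$ from Lemma W-1, reduced so that $\delta\le\varepsilon\sigma^2/4$.

Apply Hoeffding's inequality to the signals and their squares. Outside an event of probability $Ce^{-p/C}$,

$$|\hat\theta_u|\le\delta\quad\text{and}\quad s_u^2\ge(1-\varepsilon)\varsigma^2\qquad\text{for all }u\ge p.\tag{W-2}$$

Given the signals, the binomial Chernoff bound shows that $\hat\ell_u>\rho_u/(2\sqrt u)$ except with probability $2e^{-J\rho_u/8}$. Put $\eta=8J^{-1}\log(2tJ^q)$. By a union bound, outside an event of probability $J^{-q}$,

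$$\hat\ell_u\le\lambda\ \Longrightarrow\ \rho_u\le\max\{2\lambda\sqrt u,\eta\}\qquad\text{for all }u\le t.\tag{W-3}$$

For $J=\infty$, (W-3) always holds with $\eta=0$.

Let $t_j=t(1+\varepsilon)^{-j}$ and $y_j=C\max\{\lambda\sqrt{t_j},\eta\}$. Let $E_j$ be the event that (W-2) and (W-3) hold and that $u=T(\lambda)$ lies in $(t_{j+1},t_j]$. If $y_j<1$, Lemma W-1 shows that on $E_j$,

$$S_u^2\ge a_j^2:=2v\varsigma^2t_j\,\frac{1-\varepsilon}{(1+\varepsilon)^2}\log\frac1{y_j}.$$

By (W-2), $E_j$ is empty unless $a_j\le\delta t_j$. In that case, Bernstein's maximal inequality gives

$$Q(E_j)\le2\exp\Big(-\frac{a_j^2}{2(\varsigma^2t_j+a_j/3)}\Big)\le2\exp\Big(-\frac{a_j^2}{2(1+\varepsilon)\varsigma^2t_j}\Big)=2y_j^{q'}.$$

The bound $Q(E_j)\le2y_j^{q'}$ is trivial when $y_j\ge1$. Summing over the $j\ge0$ with $t_j\ge1$ gives at most $C(\lambda\sqrt t)^{q'}+C\eta^{q'}\log(et)$. Since $q'>q$, these terms are at most $C(\lambda\sqrt t)^q$ and $C\sqrt t\,J^{-q}$, respectively. □

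We next reduce general signals to the mean-zero case. Let a signal $\Gamma$ have law $P$ and mean $\theta\ne0$. Hoeffding's lemma gives $\mathbb Ee^{-\theta\Gamma}\le e^{-\theta^2/2}$. Thus $e^{-\theta S_u+u\theta^2/2}$ is a supermartingale, and

$$\mathbb P(\theta S_u\le0\text{ for some }u\ge t)\le e^{-t\theta^2/2}.\tag{W-4}$$

Suppose $0<\theta\le\sigma^2/6$, and let $\psi(\xi)=\log\mathbb Ee^{-\xi\Gamma}$. For $0\le\xi\le1/2$, the tilted density $e^{-\xi\Gamma-\psi(\xi)}$ is at least $1/e$. The tilted variance $\psi''(\xi)$ is therefore at least $\sigma^2/e$. Since $\psi'(0)=-\theta$, the function $\psi$ attains its minimum at some $\xi\in(0,1/2)$. The corresponding tilted law $Q$ has mean zero, the same support as $P$, and variance at least $\sigma^2/4$. Moreover,

$$\frac{\theta^2}{2}\le-\psi(\xi)=\mathrm{KL}(Q\,\|\,P)\le\frac{e\theta^2}{2\sigma^2}.\tag{W-5}$$

The left inequality follows from $\psi(\xi)\le\psi(\theta)$, and the right from $\psi(\xi)\ge-\theta\xi+\sigma^2\xi^2/(2e)$. Negative $\theta$ is handled symmetrically.

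**Lemma W-3.** *For a segment with gap $\Delta>0$ and every $\lambda>0$,*

$$\mathbb P\big(\theta S_u\le0\text{ for some }u\ge T(\lambda)\big)\le C\big[(\lambda/\Delta)^q+J^{-q}/\Delta+e^{-p/C}\big].$$

*Proof.* Take $\theta>0$. If $\theta>\sigma^2/6$, use (W-4) with $t=p$. Otherwise, let $T'$ be the first $u\ge T(\lambda)$ with $S_u\le0$. This is a stopping time for the signals and tree draws. Changing measure to $Q$ and using (W-5),

$$\mathbb P(T'<\infty)=\mathbb E_Q\big[e^{\xi S_{T'}+T'\psi(\xi)};\,T'<\infty\big]\le\mathbb E_Qe^{-\theta^2T(\lambda)/2}=\int_0^\infty e^{-x}\,Q\big(T(\lambda)\le2x/\theta^2\big)\,dx.$$

Lemma W-2 completes the proof. □

### Use of the budget

For $0<\lambda\le1/2$, define

$$d_k=\max\{\Delta_k,\lambda\},\qquad h_k=d_k^{-2}\log(ed_k/\lambda),\qquad H(\lambda)=\sum_kh_k.$$

Note that $d_k^{-2}\le h_k\le\lambda^{-2}$.

Let $U_k(\lambda')$ be $b$ times the number of counts $t\in\{p,p+b,\dots\}$ with $t<m$ at which segment $k$ has a score above $\lambda'$. It bounds the number of observations in batches that the segment wins with such a score.

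**Lemma W-4.** *For each $w>2$ there are $C_1,C$ such that, for all $\lambda'\ge\lambda$,*

$$\mathbb E\big(U_k(\lambda')-2b-C_1h_k\big)^+\le Ch_k(\lambda/\lambda')^w.$$

*Proof.* Take $\theta_k\ge0$. Condition (a) and Hoeffding's inequality give the unconditional bound $\mathbb P(|\tilde\theta-\theta_k|\ge y)\le C_0e^{-ty^2/C_0}$ for some $C_0\ge1$. By (1) and Jensen's inequality,

$$\mathbb E\hat\ell_t^{\,w}\le\mathbb E(\tilde\theta^-)^w\le Ct^{-w/2}e^{-t\Delta_k^2/C_0}.$$

Set $C_1=wC_0$ and $\bar t=C_1h_k$. Counts below $\bar t+b$ contribute at most $\bar t+2b$ to $U_k(\lambda')$. By Markov's inequality, the expected contribution of the other counts is at most

$$C\int_{\bar t}^\infty(\lambda'\sqrt t)^{-w}e^{-t\Delta_k^2/C_0}\,dt\le C\bar t\,(\lambda'\sqrt{\bar t})^{-w}e^{-\bar t\Delta_k^2/C_0}\le C\bar t\Big(\frac{d_k}{\lambda'}\Big)^w\Big(\frac\lambda{d_k}\Big)^w.\qquad\square$$

**Lemma W-5.** *There is $C_2$ such that, if $N\ge C_2(Kb+H(\lambda))$, every segment with $\Delta_k>\lambda$ is mistargeted with probability at most*

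$$C\big[(\lambda/\Delta_k)^q+J^{-q}/\Delta_k+e^{-p/C}\big]+\mathbb P(\text{the census mistargets }k).$$

*The last term is absent if $m=\infty$.*

*Proof.* Use Lemma W-4 with $w=q+2$, and set $C_2=\max\{8,4C_1,4q\}$. Then $\sum_j(2b+C_1h_j)\le N/4$.

Let $\Lambda$ be the smallest number $2^i\lambda$, $i\ge0$, for which $\sum_{j\ne k}U_j(2^i\lambda)\le N/2$. Markov's inequality gives $\mathbb P(\Lambda>2^i\lambda)\le C2^{-iw}$, so $\mathbb E\Lambda^q\le C\lambda^q$. By construction, $\Lambda$ is independent of the array of segment $k$.

Suppose segment $k$ is never exhausted and its score exceeds $\Lambda$ before every batch. Any other segment that wins a batch must then have a score above $\Lambda$. The other segments receive at most $N/2$ observations, so $k$ receives at least $N/2$.

Mistargeting $k$ therefore requires one of three events:

1. The segment is exhausted and the census decision is wrong.
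2. We have $\theta_kS_u\le0$ for some $u\ge T(\Lambda)$.
3. We have $\theta_kS_u\le0$ for some $u\ge N/2$.

Bound the second event by Lemma W-3, conditionally on $\Lambda$, and average. By (W-4) and $N\ge4qh_k$, the third has probability at most $e^{-N\Delta_k^2/4}\le(\lambda/\Delta_k)^q$. □

### A bound for all designs

**Lemma W-6.** *If $N'\le H(\lambda)/6$, then $R^*(N';\Delta)\ge\lambda^3H(\lambda)/(8eK)$.*

*Proof.* This is a standard argument with random signs. Give segment $k$ signals in $\{-1,1\}$ with mean $\pm d_k$, where the signs are independent and uniform. All of these populations enter the definition of $R^*$. Let $n_k$ be the expected number of observations that a given design takes from segment $k$, so that $\sum_kn_k\le N'$.

Reversing sign $k$ has Kullback–Leibler divergence $d_k\log\frac{1+d_k}{1-d_k}\le3d_k^2$ per observation. The divergence between the two laws of the experiment is this quantity times the expected number of observations from $k$. The two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári 2020, Lemma 15.1 and Theorem 14.2). Apply this in both directions, and average over the other signs using Jensen's inequality. Segment $k$ is then mistargeted with probability at least $\frac14e^{-3d_k^2n_k}$.

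If $n_k\le h_k/3$, its expected loss is at least $\lambda/(4e)\ge\lambda^3h_k/(4e)$. The remaining segments have $\sum h_k\le3N'\le H(\lambda)/2$. Summing over the first group proves the claim. □

## C. Proof of Proposition 1

Let $\lambda_n=n^{-1/(2-\beta)}$. Since $p\le n$, we have $\lambda_n\sqrt p\to0$. Call a population *regular* if its gaps are $\Delta_k=\frac12(k/K)^{1/\beta}$. For $u\le1/2$, it has $\lfloor K(2u)^\beta\rfloor$ gaps at most $u$. Regular populations, and all populations with larger gaps, belong to $\mathcal M_\beta$.

### Upper bound

In $\mathcal M_\beta$, the share of gaps in the shell $(2^i\lambda,2^{i+1}\lambda]$ is at most $C(2^i\lambda)^\beta$. Hence

$$H(\lambda)\le CK\lambda^{\beta-2}\sum_{i\ge0}(1+i)2^{i(\beta-2)}\le CK\lambda^{\beta-2}.\tag{W-6}$$

Since $b=o(n)$, Lemma W-5 applies for large $n$ with $\lambda$ a large constant multiple of $\lambda_n$. Gaps at most $\lambda$ contribute $O(\lambda^{1+\beta})$ to regret. Shell $i$ contributes $O(\lambda^{1+\beta}2^{i(1+\beta-q)})$, apart from the terms $Ce^{-p/C}$. The total contribution of those terms is smaller than every power of $1/n$.

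If $v>1+\beta$, choose $q\in(1+\beta,v)$. The sum over shells converges, so $R=O(\lambda_n^{1+\beta})$.

If $v\le1+\beta$, use (W-4) for gaps above $(\log n)/\sqrt p$. These contribute at most $e^{-(\log n)^2/2}$. Summing the remaining shells gives

$$R\le C\lambda_n^{1+\beta}\Big(\frac{\log n}{\lambda_n\sqrt p}\Big)^{1+\beta-q}.$$

Letting $q$ approach $v$ proves $R\le n^{-\gamma+o(1)}$.

### Lower bound for all designs

Let $\lambda_0=\kappa\lambda_n$ for a small constant $\kappa$. A regular population has $L=\lfloor K(2\lambda_0)^\beta\rfloor$ gaps at most $\lambda_0$. By Assumption 2, $L\to\infty$, and $L\ge K\lambda_0^\beta$ for large $n$. Thus

$$H(\lambda_0)\ge K\lambda_0^{\beta-2}=\kappa^{\beta-2}N\ge6(N+Kp)$$

when $\kappa$ is small. By Lemma W-6, every design has worst-case regret at least $\lambda_0^{1+\beta}/(8e)$. This also completes the proof of (3) for $v\ge1+\beta$.

### Lower bound for EPL sampling when $v<1+\beta$

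Fix any regular population. We show that borderline segments keep the highest score above $\lambda_0$, so that some mistakes made in the pilot are never revisited.

Consider a segment with gap at most $\lambda_0$, and let $t_0=c_0\lambda_0^{-2}$. By (W-5) and Pinsker's inequality, the laws of its first $\lfloor t_0\rfloor$ signals under $P$ and $Q$ differ in total variation by at most $C\sqrt{c_0}$. Lemma W-2 then gives

$$\mathbb P(T(\lambda_0)\le t_0)\le C\big(\sqrt{c_0}+c_0^{q/2}+e^{-p/C}\big)\le\tfrac12$$

for large $n$, where $c_0$ is a small constant independent of $\kappa$.

Let $\mathcal E$ be the event that at least $L/4$ of these $L$ independent segments have $T(\lambda_0)>t_0$. Then $\mathbb P(\mathcal E)\to1$. Since $p=o(t_0)$, taking all of them beyond $t_0$ observations would require at least

$$\frac L4(t_0-p)\ge\frac{c_0}8\kappa^{\beta-2}N>N$$

observations after the pilot, provided $\kappa$ is small. On $\mathcal E$, some score therefore exceeds $\lambda_0$ before every batch. A segment that leaves the pilot with a score at most $\lambda_0$ is never sampled again.

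Now consider the segments with gaps in $[\frac14p^{-1/2},\frac12p^{-1/2}]$. Their share is at least $p^{-\beta/2}/C$. For large $n$ their gaps exceed $\lambda_0$, so their signals are independent of $\mathcal E$. Take one such segment, with variance $\varsigma^2$ and, by symmetry, $\theta>0$. Fix $\varepsilon$, let $\delta$ and $C_3$ be the constants of Lemma W-1, and define $z>0$ by

$$z^2=\frac{2v(1+\varepsilon)}{1-\varepsilon}\log\frac{C_3}{\lambda_0\sqrt p}.$$

By that lemma, the pilot gives the wrong sign and a score at most $\lambda_0$ whenever

$$\hat\theta_p\le-z\varsigma/\sqrt p,\qquad|\hat\theta_p|\le\delta,\qquad\sigma^2/16\le s_p^2\le(1+\varepsilon)\varsigma^2.$$

Because $z^2=O(\log n)=o(p)$, (MD) applies to the first condition. It holds with probability at least

$$C^{-1}e^{-(1+\varepsilon)(z+1/\varsigma)^2/2}=(\lambda_0\sqrt p)^{v(1+\varepsilon)^2/(1-\varepsilon)+o(1)}.$$

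The other two conditions fail with probability at most $Ce^{-p/C}$, which is negligible in comparison. Multiplying by the gap, the share of such segments, and $\mathbb P(\mathcal E)$ yields

$$R\ge C^{-1}p^{-(1+\beta)/2}(\lambda_0\sqrt p)^{v(1+\varepsilon)^2/(1-\varepsilon)+o(1)}.$$

Letting $\varepsilon$ approach zero gives $R\ge\lambda_n^{1+\beta}(\lambda_n\sqrt p)^{v-1-\beta}n^{-o(1)}=n^{-\gamma-o(1)}$.

### Uniform sampling

With $t$ observations per segment, (W-4) and the same shells give

$$R\le\frac1K\sum_k\Delta_ke^{-t\Delta_k^2/2}\le Ct^{-(1+\beta)/2}.\tag{W-7}$$

Take $t=n+p$. In a regular population, a share of order $t^{-\beta/2}$ of the gaps lies in $[\frac14t^{-1/2},\frac12t^{-1/2}]$. By (MD), each of these segments is mistargeted with probability at least $1/C$. The order in (W-7) is therefore attained. □

## D. Proof of Proposition 2

Take $q=3$ in Lemma W-5, and suppose $N\ge8C_2Kb$. The function $H$ is continuous, equals $4K$ at $\lambda=1/2$, and tends to infinity as $\lambda\to0$. We can therefore choose $\lambda\le1/2$ with $H(\lambda)=N/(2C_2)$, and the lemma applies.

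For every segment,

$$\Delta_k\min\{1,(\lambda/\Delta_k)^3\}\le\lambda^3d_k^{-2}\le\lambda^3h_k.$$

Bound the error probability by one when $\Delta_k\le\lambda$, and by Lemma W-5 otherwise. This gives

$$R\le C\lambda^3H(\lambda)/K+R_{\rm cen}+C\big(e^{-p/C}+J^{-3}\big).$$

By Lemma W-6, $\lambda^3H(\lambda)/K\le8e\,R^*(N/(12C_2);\Delta)$. Since $R^*$ is nonincreasing in the budget, (4) follows.

Now let $v<3$. Choose $\beta\in(0,2)$ with $1+\beta>v$. Take regular populations under Assumption 2, with $m=\infty$, $b=1$, and $p=\lceil\log^2n\rceil$. By Web Appendix C, $R=n^{-v/(2-\beta)+o(1)}$.

The benchmark may run EPL sampling with normal draws of dispersion four, paying for the pilot out of its budget $N/C$. By Proposition 1, for any fixed $C$, the right side of (4) is $O(n^{-(1+\beta)/(2-\beta)})$. Hence (4) fails for large $n$. □

## E. Proof of Proposition 3

The bound on $R_{\rm cen}$ is (W-7) with $t=m$. Fix $q<\min\{v,1\}$, and set $\lambda'=n^{-D/q}$ and $\lambda=(\lambda')^2$. Use Lemma W-4 with $w=6$.

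We have $h_k\le C\Delta_k^{-2}\log n$. Also, $\sum_k\min\{m,\Delta_k^{-2}\}\le H(m^{-1/2})$. Thus (W-6) gives

$$\sum_k\min\{m,\,2b+C_1h_k\}\le2Kb+CKm^{1-\beta/2}\log n=o(N).$$

Since $U_k(\lambda')\le m$, Lemma W-4 bounds its expected excess over the $k$th term of this sum by $C\lambda^{-2}(\lambda/\lambda')^6=C\lambda$. Markov's inequality then shows that $\sum_kU_k(\lambda')<N$ except with probability $C\lambda$.

When this inequality holds, some batch is won with a score at most $\lambda'$. At that moment, every segment is either exhausted or has a score at most $\lambda'$. Exhausted segments receive the census decision, and Lemma W-3 bounds the mistakes in the others. Because $q<1$, we have $\Delta_k(\lambda'/\Delta_k)^q\le(\lambda')^q$. Therefore

$$R\le R_{\rm cen}+C\big(\lambda+(\lambda')^q+e^{-p/C}\big)=R_{\rm cen}+O(n^{-D}).\qquad\square$$
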